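\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}

\title{Online Status Updates with Erasures and a Unit Battery: A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor with a unit-sized battery and unit-rate Poisson energy arrivals is considered. Its status updates are erased independently with probability $q\in(0,1)$, and it receives no feedback. Arafa, Yang, Ulukus and Poor stated that the long term average age of information (AoI) is minimized by a {\it renewal} policy, which has a fixed threshold for $q\leq\frac12$ and is greedy for $q>\frac12$. This conclusion is first given a short proof, with no moment assumption, for {\it repeating} policies, which keep one waiting rule between consecutive successful updates. These include all renewal policies. Then, the statement in its full generality is shown to be {\it false} for every $q\in(0,1)$: an explicit uniformly bounded policy without feedback has a smaller AoI than every renewal policy. Finally, a corrected theorem is proved for all online policies. It is optimal to transmit as soon as energy is available and the {\it expected} AoI, given the past transmission times, has reached a threshold.
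\end{abstract}

\section{Introduction}

We consider an energy harvesting sensor that stores at most one unit of energy and sends status updates over an erasure channel without feedback. Energy arrives as a Poisson process, and the objective is the long term average AoI. The main theorem of Arafa, Yang, Ulukus and Poor \cite[Theorem~1]{source} asserts that every uniformly bounded policy can be matched or improved by a renewal policy. They then optimize over renewal policies and obtain a threshold on the time since the last transmission. Their theorem cannot be proved at full strength, because it is false as stated. We give a short proof for a class of policies in which it holds, a counterexample outside that class, and the solution of the unrestricted problem.

For a channel without erasures, the optimality of renewal and threshold policies is shown in \cite{wu} for a unit battery, and is extended to finite batteries in \cite{finite}. Erasures are treated in \cite{feng} for an infinite battery. The proof in \cite{source} adapts the method of \cite{finite} to a genie-aided system, and the journal version \cite{journal} has the same statement and the same approach. The closest work to our corrected theorem is that of Bacinoglu and Uysal-Biyikoglu \cite{bacinoglu}, who propose thresholds on the expected AoI for this no-feedback model. They take the threshold form as their starting point, following \cite{ita}, and find the best unit-battery threshold when there are no erasures. We also use three known tools: the linearization of a ratio \cite{dinkelbach}, as in \cite{source}; the theorem of Yannaros \cite{yannaros} that only a renewal process can be thinned into a renewal process; and a quadratic formula for the AoI that appears in \cite{munari}. The last two are reproved below.

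In this paper, we first show that the policy of \cite{source} is optimal among {\it repeating} policies (Theorem~\ref{thm_rep}). The proof is one completion of squares and one truncation. These replace the chain of conditional expectations, the boundary estimate taken from \cite{wu}, and the Lagrangian analysis of \cite{source}, and they make uniform boundedness unnecessary. We then show that, for every $q\in(0,1)$, some uniformly bounded policy is strictly better than all renewal policies (Theorem~\ref{thm_false}). Lastly, we prove that a threshold on the expected AoI is optimal among all online policies, and we characterize that threshold (Theorem~\ref{thm_opt}). Intuitively, a sensor without feedback still remembers its own transmissions. After several closely spaced attempts the destination is probably up to date, and it pays to wait.

\section{System Model and Problem Formulation}

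The model is that of \cite{source}. Energy units arrive as a Poisson process of rate $1$, the battery holds one unit, and an update attempt uses one unit. Each attempt is erased with probability $q\in(0,1)$, independently of everything else, and is otherwise delivered at once. The AoI $a(t)$ is the time since the last delivery. At time $0$ the battery is empty and $a(0)=0$.

Let $0=l_0<l_1<\cdots$ be the attempt times, and let $x_i=l_i-l_{i-1}$. In an {\it online} policy, the $l_i$'s are stopping times for the filtration generated by the energy arrivals and an independent random seed. In particular, they are independent of the erasures. Let $\mathcal F_i$ be the sensor's information at time $l_i$, and let $\tau_i$ be the time from $l_{i-1}$ to the next energy arrival. Given $\mathcal F_{i-1}$, we have $\tau_i\sim\exp(1)$, so the $\tau_i$'s are i.i.d.\ under every policy. Energy causality reads
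\begin{align}\label{eq_caus}
x_i\geq\tau_i,\quad\forall i.
\end{align}
We take all $l_i$'s to be finite, since a policy that stops with positive probability has infinite average AoI.

Let $0=s_0<s_1<\cdots$ be the delivery times. The interval $[s_{i-1},s_i)$ is the $i$th {\it epoch}, and its length is $y_i$. With $r(T)=\int_0^Ta(t)\,dt$, the problem is
\begin{align}\label{opt}
\min_{\text{online policies}}\ \limsup_{T\to\infty}\frac1T\E[r(T)]\quad\text{s.t. (\ref{eq_caus})}.
\end{align}
As in \cite{source}, an online policy is a {\it renewal} policy if the $y_i$'s are i.i.d., and is {\it uniformly bounded} if the second moments of its inter-update times are bounded. Every policy that we construct satisfies $x_i\leq\tau_i+c$ for a constant $c$. It is therefore uniformly bounded, whether that condition is applied to the $x_i$'s or to the $y_i$'s.

Throughout, $\tau\sim\exp(1)$, $\kappa\triangleq q/(1-q)$, $v^{\pm}\triangleq\max\{\pm v,0\}$, and $v\wedge w\triangleq\min\{v,w\}$.

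\section{Repeating Policies:\\Renewal and Threshold Structure}

In this section, we prove the conclusion of \cite{source} under the restriction imposed in its appendix. There, a genie announces the start of each epoch. The sensor may then choose a waiting rule using the whole history, but it must repeat that rule until the epoch ends. The following definition covers such policies.

\begin{definition}[Repeating Policy]\label{def_rep}
A feasible policy, possibly genie-aided, is repeating if there is a filtration $\{\mathcal H_i\}$, to which $\{s_i\}$ is adapted, such that given $\mathcal H_{i-1}$ the length $y_i$ is distributed as
\begin{align}\label{eq_epoch}
y=x^{(1)}+\dots+x^{(K)}.
\end{align}
Here $\Prob(K=k)=(1-q)q^{k-1}$ for $k\geq1$, and $(x^{(k)},\tau^{(k)})$ are i.i.d.\ copies, independent of $K$, of a pair $(x,\tau)$ with $x\geq\tau\sim\exp(1)$. The law of the pair may depend on $i$ and $\mathcal H_{i-1}$.
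\end{definition}

We next recall the constants of \cite{source}. For $q\leq\frac12$, let $\lambda'\geq0$ solve
\begin{align}\label{eq_thr}
e^{-\lambda'}-\tfrac12(\lambda')^2=\kappa\big(\lambda'+e^{-\lambda'}\big)^2.
\end{align}
The left side decreases from $1$ to $-\infty$ and the right side increases from $\kappa\leq1$. Hence the root is unique, decreases with $q$, and is $0$ at $q=\frac12$. For $q>\frac12$, let $\lambda'=1-\kappa<0$. Set
\begin{align}
x^*=\max\{\tau,\lambda'\},\quad\mu=\E[x^*],\quad\lambda^*=\lambda'+2\kappa\mu.
\end{align}
If $q\leq\frac12$, then $\mu=\lambda'+e^{-\lambda'}$ and $\E[(x^*)^2]=(\lambda')^2+2(\lambda'+1)e^{-\lambda'}$. If $q>\frac12$, then $x^*=\tau$ is the greedy rule and $\lambda^*=1/(1-q)$. In both cases $\lambda^*>0$ and
\begin{align}\label{eq_mom}
\tfrac12\E[(x^*)^2]=\lambda'\mu+\kappa\mu^2.
\end{align}

\begin{theorem}\label{thm_rep}
Every repeating policy satisfies $\liminf_{T\to\infty}\E[r(T)]/T\geq\lambda^*$. The renewal policy $x_i=\max\{\tau_i,\lambda'\}$, which needs no genie, has long term average AoI equal to $\lambda^*$.
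\end{theorem}

\begin{IEEEproof}
Let $\phi(y)=\frac12y^2-\lambda^*y$, and take $y$ as in (\ref{eq_epoch}) with $\E[x^2]<\infty$. Using $\E[K]=1/(1-q)$, $\E[K(K-1)]=2\kappa/(1-q)$ and then (\ref{eq_mom}), we get
\begin{align}\label{eq_sq}
&(1-q)\E[\phi(y)]=\tfrac12\E[x^2]+\kappa(\E[x])^2-\lambda^*\E[x]\nonumber\\
&\quad=\tfrac12\E\big[(x-\lambda')^2-(x^*-\lambda')^2\big]+\kappa(\E[x]-\mu)^2.
\end{align}
This is nonnegative, because $x^*$ is the point of $[\tau,\infty)$ nearest to $\lambda'$. It is zero for $x=x^*$. The policy $x_i=\max\{\tau_i,\lambda'\}$ has i.i.d.\ epochs with $\E[y^2]<\infty$, so the renewal reward theorem \cite{ross} gives $\E[r(T)]/T\to\E[y^2]/(2\E[y])=\lambda^*$.

Now let $x\geq\tau$ be arbitrary. Define
\begin{align*}
\tilde y=\sum_{k=1}^K x^{(k)}\wedge\big(\tau^{(k)}+\lambda^*\big),\quad Y=\sum_{k=1}^K\big(\tau^{(k)}+\lambda^*\big).
\end{align*}
Then $\E[\phi(\tilde y)]\geq0$ by (\ref{eq_sq}), and for every $L\geq0$,
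\begin{align}
\phi(y\wedge L)\geq\phi(\tilde y)-Y^2\one(Y>L).
\end{align}
Indeed, if $Y\leq L$, then either $\tilde y=y\wedge L$ or $\lambda^*\leq\tilde y\leq y\wedge L$, and $\phi$ increases on $[\lambda^*,\infty)$. If $Y>L$, use $\phi\geq-\frac12(\lambda^*)^2\geq-\frac12Y^2$ and $\phi(\tilde y)\leq\frac12Y^2$. Thus $\E[\phi(y\wedge L)]\geq-\epsilon(L)$, where $\epsilon(L)\triangleq\E[Y^2\one(Y>L)]$ is finite, does not depend on the rule, and decreases to $0$.

Every attempt in a time interval, except possibly the first, uses energy that arrived in that interval. So an interval of length $L$ contains on average at most $L+1$ epoch starts. Conditioning the $i$th term below on $\mathcal H_{i-1}$, and separating the epochs that start after $T-L$, we obtain
\begin{align*}
\E[r(T)]-\lambda^*T&=\E\bigg[\sum_{i:\,s_{i-1}<T}\phi\big(y_i\wedge(T-s_{i-1})\big)\bigg]\\
&\geq-(T+1)\epsilon(L)-(L+1)\epsilon(0).
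\end{align*}
Divide by $T$, let $T\to\infty$, and then let $L\to\infty$.
\end{IEEEproof}

\section{General Online Policies:\\Failure of the Renewal Structure}

We now show that Theorem~\ref{thm_rep} covers every renewal policy, but does not extend to all uniformly bounded policies. The first step is the thinning result of \cite{yannaros}.

\begin{lemma}\label{lem_thin}
Under a renewal policy the $x_i$'s are i.i.d. Consequently, every renewal policy is repeating, and $\lambda^*$ is the least long term average AoI of a renewal policy.
\end{lemma}

\begin{IEEEproof}
Keep the attempt times, but erase attempts with probability $u\in[0,1)$. Let $P_u(B_1,\dots,B_n)$ be the probability that the first $n$ epoch lengths lie in the Borel sets $B_1,\dots,B_n$. Since attempts and erasures are independent, it equals
\begin{align*}
(1-u)^n\!\!\sum_{0=k_0<\dots<k_n}\!\!u^{k_n-n}\,\Prob\big(l_{k_j}-l_{k_{j-1}}\in B_j,\ \forall j\big),
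\end{align*}
which is analytic in $|u|<1$. For $u\in[q,1)$, the deliveries can be obtained by independently thinning the renewal process $\{s_i\}$, so they again form a renewal process. Hence $P_u(B_1,\dots,B_n)=\prod_jP_u(B_j)$ on $[q,1)$. By analyticity this also holds at $u=0$, where it says that the $x_i$'s are i.i.d. Definition~\ref{def_rep} now holds with $\mathcal H_i=\sigma(y_1,\dots,y_i)$ and $(x,\tau)$ distributed as $(x_1,\tau_1)$, and Theorem~\ref{thm_rep} applies.
\end{IEEEproof}

\begin{theorem}\label{thm_false}
For every $q\in(0,1)$, there is a uniformly bounded online policy whose long term average AoI is strictly less than $\lambda^*$, and hence strictly less than that of every renewal policy.
\end{theorem}

\begin{IEEEproof}
Fix $n\geq2$ with $q^n<\min\{\frac13,1-q\}$, and let $x_i^*=\max\{\tau_i,\lambda'\}$. We delay every $n$th attempt. If $n$ divides $i$, set
\begin{align}
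v_i=x_i^*-\lambda'+\sum_{k=1}^{n-1}q^k(x_{i-k}^*-\mu),\qquad d_i=v_i^-,
\end{align}
and otherwise set $d_i=0$. The policy is $x_i=x_i^*+d_i$. It is online, since $d_i$ is known when the $i$th attempt's energy arrives, and it is uniformly bounded, since $0\leq d_i\leq\kappa\mu$. Its successive blocks of $n$ inter-attempt times are i.i.d.

The delay $d\triangleq d_n$ is positive with positive probability. Indeed, as $\tau_1,\dots,\tau_n\to0$,
\begin{align*}
v_n\to\begin{cases}-e^{-\lambda'}\sum_{k=1}^{n-1}q^k<0,&q\leq\frac12,\\[2pt] q^n/(1-q)-1<0,&q>\frac12.\end{cases}
\end{align*}

The area $r(l_N)$ is half the sum of $x_ix_j$ over the ordered pairs $i,j\leq N$ whose intervals lie in the same epoch. Given the attempt times, a pair does so with probability $q^{|i-j|}$. Therefore, as in \cite[Eq.~(3)]{munari} for fixed schedules,
\begin{align}\label{eq_quad}
\E[r(l_N)]=\frac12\sum_{i,j\leq N}q^{|i-j|}\E[x_ix_j].
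\end{align}
Take $N=mn$ and substitute $x_i=x_i^*+d_i$ in $\E[r(l_N)-\lambda^*l_N]$. There are three kinds of terms, with errors bounded uniformly in $m$.

The terms without a delay sum to
\begin{align*}
N\big(\tfrac12\E[(x^*)^2]+\kappa\mu^2-\lambda^*\mu\big)+O(1),
\end{align*}
which is $O(1)$ by (\ref{eq_mom}).

For the linear terms, let $n$ divide $i$. The delay $d_i$ is independent of the $x_j^*$'s outside its block, and $\sum_{j\leq N,\,j\neq i}q^{|i-j|}=2\kappa+O(q^i+q^{N-i})$. Since $\lambda^*-2\kappa\mu=\lambda'$,
\begin{align*}
\E\Big[d_i\Big(\sum_{j\leq N}q^{|i-j|}x_j^*-\lambda^*\Big)\Big]=\E[d_iv_i]+O(q^i+q^{N-i}).
\end{align*}
As $d_iv_i=-d_i^2$, these terms sum to $-m\E[d^2]+O(1)$.

The quadratic terms sum to $m\big(\frac12\E[d^2]+\frac{q^n}{1-q^n}(\E[d])^2\big)+O(1)$, because delays in different blocks are independent.

Writing $\beta=n\mu+\E[d]$ for the mean block length, we conclude that $\E[r(l_{mn})]=m(\lambda^*\beta-\delta)+O(1)$, where
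\begin{align}
\delta\triangleq\frac12\E[d^2]-\frac{q^n}{1-q^n}(\E[d])^2.
\end{align}
We have $\delta>0$, since $q^n<\frac13$ and $0<(\E[d])^2\leq\E[d^2]$.

Finally, fix $\eta>0$ and take $m=\lceil(1+\eta)T/\beta\rceil$. Then
\begin{align*}
\E[r(T)]\leq\E[r(l_{mn})]+\tfrac12T^2\,\Prob(l_{mn}<T),
\end{align*}
and the last probability is exponentially small in $T$ by the Chernoff bound for the i.i.d.\ block lengths. Letting $T\to\infty$ and then $\eta\to0$, the long term average AoI is at most $\lambda^*-\delta/\beta<\lambda^*$.
\end{IEEEproof}

We close this section with an example and a remark. For $q=\frac12$, the best renewal policy is greedy and has AoI $2$. With $n=2$, the policy above is
\begin{align}\label{eq_ex}
x_{2j-1}=\tau_{2j-1},\quad x_{2j}=\max\Big\{\tau_{2j},\frac{1-x_{2j-1}}{2}\Big\}.
\end{align}
Here $d=(\frac12-S)^+$, where $S=\frac12\tau_1+\tau_2$ has distribution function $(1-e^{-s})^2$. Integration gives
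\begin{align*}
\E[d]&=2e^{-1/2}-1-\tfrac12e^{-1}\approx0.02912,\\
\tfrac12\E[d^2]&=\tfrac98-2e^{-1/2}+\tfrac14e^{-1}\approx0.003909.
\end{align*}
So (\ref{eq_ex}) has AoI at most $2-\delta/\beta<1.9983$. The gain is small, but it contradicts \cite[Theorem~1]{source} and \cite[Theorem~1]{journal}.

The gap in \cite{source} lies in the use of the genie. Its appendix needs the genie-aided system to contain every online policy, and its last paragraph needs the genie-aided sensor to repeat one rule throughout an epoch. These two requirements conflict. Policy (\ref{eq_ex}) changes its rule within an epoch without inferring anything about erasures.

\section{Optimal Online Policies:\\Expected Age Thresholds}

We now solve problem (\ref{opt}) with no restriction on the policy. Following \cite{bacinoglu}, let $\hat a(t)$ be the average of $a(t)$ over the erasures, with the attempt times held fixed. It grows at unit rate and is multiplied by $q$ at each attempt, so the sensor can track it. Its values $z_i\triangleq\hat a(l_i^-)$ just before the attempts satisfy
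\begin{align}
z_i=qz_{i-1}+x_i,\qquad z_0=0,
\end{align}
and $\E[r(T)]=\E\big[\int_0^T\hat a(t)\,dt\big]$. The optimal threshold is determined by the equation
\begin{align}\label{eq_h}
h(z)=(1-q^2)z-(1-q)\lambda+q\E[h^+(qz+\tau)]
\end{align}
for a function $h$ on $[0,\infty)$.

\begin{theorem}\label{thm_opt}
Let $q\in(0,1)$. For each $\lambda\geq0$, (\ref{eq_h}) has a unique continuous solution $h_\lambda$ with $h_\lambda(z)-z$ bounded. The function
\begin{align}\label{eq_p}
p(\lambda)\triangleq\int_0^\infty\big(e^{-z}h_\lambda^+(z)-h_\lambda^-(z)\big)\,dz
\end{align}
has a unique zero $\lambda_o$, and $h_{\lambda_o}$ has a unique zero $\theta$, which is positive. The policy
\begin{align}\label{eq_pol}
x_i=\max\{\tau_i,\ \theta-qz_{i-1}\}
\end{align}
is optimal among all online policies, and its long term average AoI is $\lambda_o<\lambda^*$.
\end{theorem}

The proof, given in the Appendix, is a verification argument of the kind standard in average cost dynamic programming. Policy (\ref{eq_pol}) transmits at the first time when the battery is full and $\hat a(t)\geq\theta$. Setting $q=0$ in (\ref{eq_h}) and (\ref{eq_p}) gives $h_\lambda(z)=z-\lambda$ and $p(\lambda)=e^{-\lambda}-\frac12\lambda^2$, which is the erasure-free solution of \cite{wu,bacinoglu}. In that case the memory term $qz_{i-1}$ vanishes, which explains why renewal policies suffice there.

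\section{Conclusion}

Age-minimal updating has been studied for a unit battery, Poisson energy arrivals, and an erasure channel without feedback. The threshold and greedy policies of \cite{source} have been shown, by a completion of squares, to be optimal among repeating policies, and hence among renewal policies. They have also been shown to be strictly suboptimal among uniformly bounded online policies for every $q\in(0,1)$, so the renewal theorem of \cite{source} does not hold as stated. Among all online policies, a positive threshold on the expected AoI has been shown to be optimal.

\appendix[Proof of Theorem~\ref{thm_opt}]

{\it Construction of the threshold.} Consider the continuous functions $h$ on $[0,\infty)$ with $h(z)-z$ bounded. They form a complete metric space under the supremum distance. The right side of (\ref{eq_h}) maps this space to itself, is a contraction with factor $q$, and preserves nondecreasing functions. Its unique fixed point $h_\lambda$ is therefore nondecreasing, and then strictly increasing by (\ref{eq_h}).

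Equation (\ref{eq_h}) also gives $\|h_\lambda-h_\nu\|_\infty\leq|\lambda-\nu|$, and $h_\lambda(z)>0$ for $z>\lambda$. Hence $p$ is continuous and $p(0)>0$. For $\lambda=(1+q)/(1-q)$, the map preserves the bound $h(z)\leq z-1$, because
\begin{align*}
(1-q^2)z-(1+q)+q\E[qz+\tau]=z-1.
\end{align*}
For this $\lambda$ we thus have $p(\lambda)\leq e^{-1}-\frac12<0$. So $p$ has a zero. Let $\lambda_o$ be any zero, and write $h=h_{\lambda_o}$. Since $p(\lambda_o)=0$, the function $h$ takes negative values, and so it has a unique zero $\theta>0$.

{\it A telescoping identity.} Define
\begin{align*}
G(z)=\int_0^zh(w)\,dw,\quad W(b)=\E\big[G(\max\{b+\tau,\theta\})\big].
\end{align*}
As $h$ is negative before $\theta$ and positive after it, for $w\geq0$,
\begin{align}\label{eq_min}
\min_{z\geq w}G(z)=G(\max\{w,\theta\})=G(\theta)+\int_0^wh^+(z)\,dz.
\end{align}
It follows that $W(0)=p(\lambda_o)=0$ and $W'(b)=\E[h^+(b+\tau)]=b+O(1)$. Let $\psi(z)=\frac12z^2-\lambda_oz$ and $U=W-\psi$. Then $U(0)=0$ and $U'$ is bounded. Integrating (\ref{eq_h}) gives $G(z)=\psi(z)+U(qz)$. Under any online policy, therefore,
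\begin{align}\label{eq_tel}
\int_{l_{i-1}}^{l_i}(\hat a(t)-\lambda_o)\,dt&=\psi(z_i)-\psi(qz_{i-1})\nonumber\\
&=D_i+U(qz_{i-1})-U(qz_i),
\end{align}
where $D_i\triangleq G(z_i)-W(qz_{i-1})$. Since $z_i\geq qz_{i-1}+\tau_i$, (\ref{eq_min}) shows that $\E[D_i\,|\,\mathcal F_{i-1}]\geq0$, with equality under policy (\ref{eq_pol}).

{\it Passage to a fixed horizon.} Fix $T>0$ and an online policy. We may let the policy transmit, from time $T$ on, whenever the battery is full and $\hat a(t)\geq\theta$. This does not change $r(T)$, and it leaves policy (\ref{eq_pol}) as it is. Let $M=\min\{i:l_i\geq T\}$, let $A=\hat a(T^-)\leq T$, and let $\xi\sim\exp(1)$ be the time from $T$ to the next energy arrival. Then
\begin{align}\label{eq_over}
l_M-T\leq\xi+\theta,\qquad z_M\leq A+\xi+\theta.
\end{align}
Also $z_i\leq T$ for $i<M$, and $\E[M]\leq T+1$. So $\sum_{i\leq M}|D_i|$ is integrable. Since $\{i\leq M\}=\{l_{i-1}<T\}\in\mathcal F_{i-1}$, we get $\E\big[\sum_{i\leq M}D_i\big]\geq0$, with equality under (\ref{eq_pol}). Summing (\ref{eq_tel}) yields
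\begin{align*}
\E[r(T)]-\lambda_oT=\E\Big[\sum_{i\leq M}D_i\Big]-\E[B],
\end{align*}
where $B\triangleq U(qz_M)+\int_T^{l_M}(\hat a(t)-\lambda_o)\,dt$.

By (\ref{eq_over}), $|B|$ is at most a constant times $(1+\xi)(1+\xi+A)$. By Jensen's inequality, $\E[A^2]\leq\E[a(T^-)^2]\leq2\E[r(T)]$. Writing $\rho=\E[r(T)]\leq\frac12T^2$, the Cauchy--Schwarz inequality gives $\E|B|\leq C(1+\sqrt\rho)$, where $C$ depends on neither $T$ nor the policy. Hence
\begin{align*}
\rho&\geq\lambda_oT-C(1+\sqrt\rho)\quad\text{for every online policy},\\
\rho&\leq\lambda_oT+C(1+\sqrt\rho)\quad\text{for policy (\ref{eq_pol})}.
\end{align*}
These imply $\rho\geq\lambda_oT-O(\sqrt T)$ and $\rho\leq\lambda_oT+O(\sqrt T)$, respectively. So (\ref{eq_pol}) is optimal and $\lambda_o$ is the value of problem (\ref{opt}). In particular, the zero of $p$ is unique, and $\lambda_o<\lambda^*$ by Theorem~\ref{thm_false}. \hfill$\blacksquare$

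\begin{thebibliography}{11}

\bibitem{source}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Online timely status updates with erasures for energy harvesting sensors,'' in {\it Proc. Allerton}, 2018. arXiv:1811.04912.

\bibitem{wu}
X.~Wu, J.~Yang, and J.~Wu, ``Optimal status update for age of information minimization with an energy harvesting source,'' arXiv:1706.05773.

\bibitem{finite}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Age-minimal transmission for energy harvesting sensors with finite batteries: Online policies,'' arXiv:1806.07271.

\bibitem{feng}
S.~Feng and J.~Yang, ``Age of information minimization for an energy harvesting source with updating erasures: Without and with feedback,'' {\it IEEE Trans. Commun.}, vol.~69, no.~8, pp.~5091--5105, 2021.

\bibitem{journal}
A.~Arafa, J.~Yang, S.~Ulukus, and H.~V. Poor, ``Timely status updating over erasure channels using an energy harvesting sensor: Single and multiple sources,'' {\it IEEE Trans. Green Commun. Netw.}, vol.~6, no.~1, 2022. arXiv:2109.06855.

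\bibitem{bacinoglu}
B.~T. Bacinoglu and E.~Uysal-Biyikoglu, ``Scheduling status updates to minimize age of information with an energy harvesting sensor,'' arXiv:1701.08354.

\bibitem{ita}
B.~T. Bacinoglu, E.~T. Ceran, and E.~Uysal-Biyikoglu, ``Age of information under energy replenishment constraints,'' in {\it Proc. ITA}, 2015, pp.~25--31.

\bibitem{dinkelbach}
W.~Dinkelbach, ``On nonlinear fractional programming,'' {\it Management Science}, vol.~13, no.~7, pp.~492--498, 1967.

\bibitem{yannaros}
N.~Yannaros, ``The inverses of thinned renewal processes,'' {\it J. Appl. Probab.}, vol.~25, 1988.

\bibitem{munari}
A.~Munari and L.~Badia, ``The role of feedback in AoI optimization under limited transmission opportunities,'' arXiv:2208.14128.

\bibitem{ross}
S.~M. Ross, {\it Stochastic Processes}, 2nd~ed. Wiley, 1996.

\end{thebibliography}

\end{document}
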